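# Cooperative Multi-Player Bandits Without a Common Labeling of the Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well $M$ players can share $K$ arms when each player has her own names for the arms, collisions are not announced, and the mean collision reward is unknown. We show that the minimax regret is $\min\{MT,\sqrt{MKT}\}$, up to logarithmic factors, for every $M\le K$. For $M\le K/2$ this is the centralized rate, so common labels are not needed. When $M$ is close to $K$, it exceeds the centralized rate by a factor of about $K/(K-M)$. Our algorithm uses no ranks, shared randomness or messages. It also has regret $\widetilde O(MK/\Delta)$, where $\Delta$ is the gap below the $M$-th best arm.

## 1 Introduction

There are $K\ge 2$ arms with unknown means $\mu_1\ge\dots\ge\mu_K$, and $M\le K$ players. In each of $T$ rounds, every player pulls an arm and sees only her own reward, a fresh sample in $[0,1]$. Its mean is $\mu_k$ if she is alone on arm $k$. Otherwise its mean is an unknown number $\mu_c\le\mu_K$. Writing $w_p(t)$ for the mean that player $p$ obtains in round $t$, the pseudo-regret is
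$$
\mathcal R_T=T\sum_{k\le M}\mu_k-\sum_{t\le T}\sum_{p\le M}w_p(t).
$$

Pacchiano, Bartlett and Jordan (2023) obtained regret $\widetilde O(M(K-M)K^2\log(T)/\Delta)$ in this model, plus a gap-independent term, where $\Delta=\mu_M-\mu_{M+1}$. Their "shared knowledge" assumption gives all players the same labels for the arms. Both their collision-free Round Robin schedule and their messages depend on it. We ask what happens without it.

**Assumption (Private labels).** Player $p$ chooses a label $a\in[K]$ and thereby pulls arm $\pi_p(a)$. The permutations $\pi_1,\dots,\pi_M$ are fixed, arbitrary and unknown.

If collisions were announced, the players could align their labels at a cost independent of the means. Here a collision may be as hard to detect as a gap between two arms. Alignment can then take longer than the whole game. Our main result is that it can be skipped.

**Theorem 1.** *There is an algorithm, the same for all players, such that for every instance and all labelings,*
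$$
\mathcal R_T\le C\min\left\{\sqrt{MKT}\,\log^{5/2}(KT),\ \frac{MK\log^4(KT)}{\Delta}\right\}
$$
*in expectation and with probability at least $1-1/(KT)$. The constant $C$ is absolute. The second bound applies when $M<K$ and $\Delta>0$.*

**Theorem 2.** *Let $0<\gamma\le1/4$. Consider independent Bernoulli rewards, with mean $1/2+\gamma$ on $M$ arms and mean $1/2$ on the other arms and in collisions. For every algorithm, even one that knows these values and has ranks and shared randomness, there are labelings for which*
$$
\mathbb E\,\mathcal R_T\ge 2^{-10}\min\{M\gamma T,\ K/\gamma\}.
$$

Taking $\gamma=\frac14\min\{1,\sqrt{K/(MT)}\}$, and recalling the trivial bound $MT$, shows that the minimax regret is $\widetilde\Theta(\min\{MT,\sqrt{MKT}\})$.

For $M\le K/2$, a central controller can do no better. For $M>K/2$, a controller achieves $O((K-M)\sqrt{T\log K})$ (see Zimmert, Luo and Wei, 2019, Section 3.3), whereas private labels force regret of order $K\sqrt T$. On the instance of Theorem 2 this loss is due to the labels. Ranked players with common labels lose at most $(K-M)\gamma$ per round there by staying on distinct arms.

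## 2 Previous Work

Algorithms that communicate through collisions rely on common labels. Examples are those of Boursier and Perchet (2019) and Huang, Combes and Trinh (2022), where collisions pay zero. Shi and Shen (2021) allow nonzero collision rewards under a known separation. The survey of Boursier and Perchet (2024) includes a common numbering of the arms in the definition of the problem.

The closest work is Pacchiano et al. (2023). Our gap-dependent bound saves a factor $K(K-M)$ over theirs and loses three logarithms. The collision-free algorithm of Bubeck, Budzinski and Sellke (2021) also tolerates an unknown collision reward. It uses labels, ranks and shared randomness, and its $\sqrt T$ bound carries a high power of $K$. We know of no published $\widetilde O(\sqrt{MKT})$ bound for an unknown collision reward, even with common labels.

More recently, Gan (2026) came within a factor $\widetilde O(M)$ of the centralized rate for adversarial rewards with zero collision reward. Zhang, Combes and Yang (2026) studied symmetry breaking among players under noisy collisions. Private names for shared resources appear in distributed computing (Taubenfeld, 2017).

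We borrow three ideas.

- Sampling arms at random until a seat is found is Musical Chairs (Rosenski, Shamir and Szlak, 2016; Lugosi and Mehrabian, 2022). This needs no labels, but those works use announced collisions or a zero collision reward.
- Examining random subsets of arms of several sizes is familiar from the search for a good arm among many (Katz-Samuels and Jamieson, 2020).
- Allowing a constant number of geometric phases for all players to notice the same fact follows the synchronization idea of Pacchiano et al.

## 3 Assumptions and Notation

The players know $K$, $M$ and $T$, start together, and have private randomness. Our algorithm chooses new labels only by uniform sampling, so we describe it directly in terms of arms. The *value* of arm $k$ is $v_k=\mu_k-\mu_c$. The letters $c$ and $C$ denote positive absolute constants.

Let $L=\lceil A\log(KT)\rceil$ for a sufficiently large absolute constant $A$, and set
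$$
\phi=\sqrt{\frac{MKL^3}{T}},\qquad \varepsilon_\ell=2^{-\ell},\qquad r_\ell=\Big\lfloor\frac{\phi}{\varepsilon_\ell}\Big\rfloor,\qquad n_\ell=\Big\lceil\frac{KL}{r_\ell+1}\Big\rceil .
$$
Phase $\ell\ge1$ works at precision $\varepsilon_\ell$ and may mishandle $O(r_\ell)$ arms and players. Note that $r_{\ell+1}\ge2r_\ell$. We also write
$$
\Phi_\ell=\sum_{j=1}^{\ell}r_j\varepsilon_j\le\ell\phi,\qquad x_\ell=\mu_c+10\varepsilon_\ell,\qquad Z_\ell=\{k:\mu_k\le x_{\ell-1}\}.
$$

**Blocks.** A *block of level $i$* consists of $L/\varepsilon_i^2$ rounds during which no player changes arm.

**Lists.** Player $p$ initially draws independent uniform arms $a_{p,1},\dots,a_{p,n_1}$. Her *list* in phase $\ell$ consists of the first $n_\ell$ entries, with multiplicity, except for arms she has deleted. Thus lists only shrink. For a set $P$ of players and a set $S$ of arms, let
$$
e_\ell(P,S)=\#\{(p,i):p\in P,\ i\le n_\ell,\ a_{p,i}\in S\}.
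$$
This count includes deleted entries. We omit braces around singletons.

**The Good Event $\mathcal E$.** We require the following in every phase begun by time $T$.

- **(E1)** Each player's average reward in each block of level $i$ is within $\varepsilon_i$ of its mean.
- **(E2)** If $|P|,|S|>r_\ell$, then $\frac12\le \frac{K\,e_\ell(P,S)}{n_\ell|P||S|}\le2$.
- **(E3)** If $|Z_\ell|\ge r_\ell+2$, then $e_\ell(p,Z_\ell\setminus\{k\})\ge n_\ell|Z_\ell|/(4K)$ for all $p$ and $k$.
- **(E4)** In each group of $L$ coin tosses in Step 3 below, every player gets heads at least once. Every ordered pair of distinct players gets both (heads, heads) and (heads, tails).

## 4 Algorithm Overview and Analysis

A natural plan is to let each player keep a home arm and test random arms against it. This fails. Suppose $M-1$ players occupy excellent arms, and the last player is looking for an arm of value $\varepsilon$ among arms of value zero. To her, an occupied excellent arm looks exactly like a free worthless one. She needs about $\varepsilon^{-2}$ pulls to discard it, and each pull costs its owner a constant.

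Our players therefore inspect an arm before anyone is allowed to settle on it. Those who remain unseated later delete the valuable arms from their lists. With few exceptions, a player then only pulls arms whose value is at most a constant times that of her own home, or a constant times the current precision.

Three things must be shown:

1. Unseated players can see the arms and the collision reward, although they cannot schedule their pulls.
2. Short private lists suffice to reach a nearly optimal assignment.
3. The exceptions cause little damage.

Each player is either a *roamer* or *seated* at a *home* $h_p$. All begin as roamers, with $z_p=+\infty$ and $y_{p,k}=-\infty$.

> **Algorithm: phase $\ell$ for player $p$.** Write $\varepsilon=\varepsilon_\ell$ and $n=n_\ell$.
>
> **0. Retirement.** A roamer with an empty list *retires*. She repeats her last arm forever and still counts as a roamer.
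>
> **1. Survey** ($nL$ blocks of level $\ell$). Seated players stay home. In each block a roamer pulls a uniform entry $k$ of her list and observes the average $\bar X$. She sets $z_p\leftarrow\min(z_p,\bar X+\varepsilon)$ and $y_{p,k}\leftarrow\max(y_{p,k},\bar X-\varepsilon)$.
>
> **2. Seating** ($n$ blocks of level $\ell$). Play is as in Step 1, without the updates. A roamer who observes $\bar X>z_p+7\varepsilon$ becomes seated on that arm.
>
> **3. Upgrade** ($n$ slots). Roamers repeat their last arm. A slot consists of one block of level $\ell$, followed by $L$ blocks of each level $i=1,\dots,\ell$. In each slot a seated player acts as follows.
>
> - She spends the first block at home and observes the average $\hat u_p$.
> - If $\hat u_p>z_p+\varepsilon$, she draws $I$ uniformly from $[2n]$. If $I\le n$ and $a_{p,I}$ is neither deleted nor her home, it becomes her *target* for this slot.
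> - In each later block she tosses a fair coin. She *visits* her target on heads, if she has one. Otherwise she stays home.
> - After level $i$ she drops the target if some visit of that level averaged less than $\hat u_p-2\varepsilon_i$.
> - If she keeps the target to the end and all her visits of level $\ell$ averaged more than $\hat u_p+2\varepsilon$, it becomes her home.
>
> **4. Deletion.** Each remaining roamer deletes every arm $k$ with $y_{p,k}>z_p+10\varepsilon$.

An arm is *free* if it is nobody's home. Define the *baseline* $u_p=\mu_{h_p}$ for a seated player and $u_p=\mu_K$ for a roamer. Let
$$
\mathrm{Free}(x)=\#\{\text{free }k:\mu_k>x\},\qquad \mathrm{Low}(x)=\#\{p:u_p<x\}.
$$

With probability at least $1-1/(KT)$, the event $\mathcal E$ and Lemmas 3–8 hold simultaneously. The proofs are in Appendices A and B.

**Lemma 3 (Monotonicity).** *At all times $z_p\ge\mu_c$, $y_{p,k}\le\mu_k$, and homes are distinct. A player seated in phase $\ell$ satisfies $\mu_{h_p}>z_p+6\varepsilon_\ell$ from then on. Every change of home raises $u_p$. Consequently, $\mathrm{Free}(x)$ and $\mathrm{Low}(x)$ never increase over time.*

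In particular, an arm deleted in phase $\ell$ has mean above $x_\ell$. So no arm of $Z_\ell$ is deleted before phase $\ell$.

### 4.1 The Roaming Players

Let $P_\ell$ be the set of roamers at the start of phase $\ell$. The phase is *crowded* if $|P_\ell|\ge50r_\ell+2$. The crowded phases form an initial segment, and we let $\ell^*$ be the first phase that is not crowded.

In a crowded phase, arm $k$ is *jammed* if $e_\ell(P_\ell,k)>2n_\ell|P_\ell|/K$. A roamer is *deaf* if she has no collision in that phase's survey.

**Lemma 4 (Crowded Phases).** *In a crowded phase $\ell$:*

*(a) At its start, $\mathrm{Free}(x_{\ell-1})\le2r_\ell$, the set $Z_\ell$ is nonempty, and nobody retires.*

*(b) At most $r_\ell$ arms are jammed. During the survey, each roamer is alone at least once on each free, unjammed arm of her list.*

*(c) At most $r_\ell$ roamers are deaf. The others have $z_p\le\mu_c+2\varepsilon_\ell$ after the survey.*

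*(d) If $|P_{\ell+1}|>2r_\ell$, then $\mathrm{Free}(x_\ell)\le4r_\ell$ after seating.*

A single remaining roamer may see no further collisions. The worst arm then serves as her reference.

**Lemma 5 (Exact Phases).** *If $r_\ell=0$, nobody retires in phase $\ell$. After seating, every $p\in P_{\ell+1}$ satisfies*
$$
z_p\le\mu_K+2\varepsilon_\ell,\qquad \mathrm{Free}(z_p+10\varepsilon_\ell)=0 .
$$
*No arm deleted in this phase is ever free afterwards.*

### 4.2 The Seated Players

No player estimates $\mu_M$. Nevertheless, $d$ misplaced players leave $d$ good arms free, and random trials match about $d^2/K$ such pairs per slot.

**Lemma 6 (Quality of the Homes).** *At the end of phase $\ell$,*
$$
\mathrm{Free}(\mu_M+12\varepsilon_\ell)\le204r_\ell,\qquad \mathrm{Low}(\mu_M-12\varepsilon_\ell)\le204r_\ell .
$$

### 4.3 Collision Analysis

The increasing levels within a slot protect the visitor. The deletions protect the other players.

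**Lemma 7 (Visits).** *A visitor in a block of level $i$ obtains mean at least $u_p-8\varepsilon_i$.*

**Lemma 8 (Cost of Exploration).** *In every round $t$ of a level-$i$ block of phase $\ell$,*
$$
\sum_p\big(u_p-w_p(t)\big)\le C(M\varepsilon_i+\Phi_\ell).
$$
*The term $\Phi_\ell$ can be omitted if all players were seated in phases $j$ with $r_j=0$.*

### 4.4 Bounding the Regret

The regret of a round is the sum in Lemma 8 plus the regret of the baselines. Since homes are distinct, the latter equals
$$
\sum_{k\text{ free}}(\mu_k-\mu_M)^++\sum_p(\mu_M-u_p)^+
=\int_0^1\big[\mathrm{Free}(\mu_M+x)+\mathrm{Low}(\mu_M-x)\big]\,dx .
$$
The integrand is at most $2M$. During phase $\ell$, Lemmas 3 and 6 bound it by $408r_j$ whenever $x\ge12\varepsilon_j$ and $1\le j<\ell$. The integral is therefore at most $C(M\varepsilon_\ell+\Phi_\ell)$. So each round of a level-$i$ block has regret at most $C(M\varepsilon_i+\Phi_\ell)$.

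Phase $\ell$ has at most $4n_\ell L$ blocks of each level $i\le\ell$. Over the phase, the terms $CM\varepsilon_i$ sum to at most
$$
CMn_\ell L^2/\varepsilon_\ell. \tag{1}
$$

**The worst-case bound.** A phase begun by time $T$ satisfies $4^{\ell-1}\le T$. Hence $\ell\le L$ and $1/\varepsilon_\ell\le2\sqrt T$. Also $n_\ell\le KL\varepsilon_\ell/\phi+1$. Summing (1) and using $\Phi_\ell\le L\phi$ gives
$$
\mathcal R_T\le C\Big(\frac{MKL^4}{\phi}+ML^2\sqrt T+L\phi T\Big)\le C'L^{5/2}\sqrt{MKT}=C'\,\frac{MKL^4}{\phi}. \tag{2}
$$

**The gap-dependent bound.** If $\Delta\le24\phi$, it follows from (2). Otherwise let $\ell_0$ be the first index with $12\varepsilon_{\ell_0}<\Delta$. Then $\varepsilon_{\ell_0}\ge\Delta/24>\phi$, so $r_\ell=0$ for all $\ell\le\ell_0$. By (1), these phases cost at most $CMKL^3/\Delta$.

By Lemma 6, after phase $\ell_0$ all players are seated on the top $M$ arms. Every later target is either another player's home or an arm of mean at most $\mu_{M+1}$. If the target survives to level $\ell_0$, then by (E4) some visit at that level has mean at most $u_p-\Delta$, and the target is dropped.

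Regret now arises only in blocks of levels $i\le\ell_0$. By Lemma 8 it is at most $CM\varepsilon_i$ per round, so each slot costs at most $CML^2/\Delta$. There are at most $KL^2$ slots.

The failure event adds at most $1$ to the expected regret. This proves Theorem 1. ∎

## 5 Conclusion

With private labels and an unknown collision reward, the minimax regret is determined up to logarithms for all $K$, $M$ and $T$. The gap-dependent picture is incomplete. Theorem 1 gives $\widetilde O(MK/\Delta)$ and Theorem 2 gives $\Omega(K/\Delta)$ for long horizons, so a factor $M$ remains open. We have not optimized the logarithms or the constants.

## Appendix A: Probability Estimates

For the analysis, the last phase is run to completion and all players toss the coins of Step 3.

Each instance of (E1), (E3) and (E4) fails with probability at most $Ce^{-cL}$. This follows from Hoeffding's inequality, Chernoff's inequality and direct calculation, respectively.

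In (E2), the count is binomial with mean at least $L(|P|+|S|)/2$. Chernoff's inequality and a union bound give failure probability at most
$$
\sum_{a,b\ge1}2K^{a+b}e^{-L(a+b)/16}
$$
per phase. Since (E2) covers all sets, we may apply it to sets that depend on the play. It implies that if $|P|>r_\ell$, then
$$
\#\Big\{k:e_\ell(P,k)>\frac{2n_\ell|P|}{K}\Big\}\le r_\ell,\qquad
\#\Big\{k:e_\ell(P,k)<\frac{n_\ell|P|}{2K}\Big\}\le r_\ell. \tag{3}
$$

The remaining claims are proved in order of time. "With high probability" means that, given a past with no failure, the probability that the claim fails while $\mathcal E$ holds is at most $Ke^{-cL}$. There are polynomially many claims in $K$, $T$ and $L$. For large $A$, the total failure probability is therefore at most $1/(KT)$.

We use the following *contraction principle* twice. Let $d_0\le K,d_1,\dots,d_{n_\ell}$ be nonnegative integer random variables with
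$$
\mathbb E[d_s\mid\text{past}]\le\big(1-c(r_\ell+1)/K\big)\,d_{s-1}.
$$
Then $\mathbb P(d_{n_\ell}\ne0)\le\mathbb E\,d_{n_\ell}\le Ke^{-cL}$. In both applications we set the count to zero once the goal is reached or a condition of $\mathcal E$ is violated. The expected decrease can then be computed from the fresh random draws alone, without conditioning on $\mathcal E$.

## Appendix B: Missing Proofs

Within a phase we drop the subscript $\ell$ from $\varepsilon$, $r$, $n$, $e$ and $Z$.

### B.1 Proof of Lemma 3

A block on arm $k$ has mean $\mu_k$ or $\mu_c$. So (E1) gives the claims about $z_p$ and $y_{p,k}$.

A block that seats a player has mean above $z_p+6\varepsilon>\mu_c$. She was therefore alone. All seated players were at home, so her arm was free.

Consider a slot. If $p$ collides in its first block, then $\hat u_p\le z_p+\varepsilon$ and she takes no target. Otherwise she passes the test, and $|\hat u_p-u_p|\le\varepsilon$.

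Suppose she moves. By (E4) she made a visit of level $\ell$, and every such visit had mean above $\hat u_p+\varepsilon\ge u_p$. So her new home is better, and none of these visits was a collision. If the target had an owner, they would have collided in a (heads, tails) block. If another player moved to the same target, they would have collided in a (heads, heads) block. Hence homes stay distinct.

Finally, a move that frees an arm of mean above $x$ also occupies one, so $\mathrm{Free}(x)$ cannot increase. Baselines never decrease, so neither can $\mathrm{Low}(x)$. ∎

### B.2 Proof of Lemma 4

We use induction on $\ell$.

**(a)** For $\ell=1$ we have $\mathrm{Free}(x_0)=0$. For $\ell>1$, part (d) for the previous phase gives $\mathrm{Free}(x_{\ell-1})\le4r_{\ell-1}\le2r$. At least $|P_\ell|$ arms are free, so
$$
|Z|\ge|P_\ell|-2r\ge\max\{48r+2,\ |P_\ell|/2\}. \tag{4}
$$
No arm of $Z$ has been deleted. By (E3), every list has at least $n|Z|/(4K)$ entries different from any given arm. In particular, nobody retires.

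**(b)** The number of jammed arms is bounded by (3). Let $k$ be unjammed, and let $\rho_q$ be the probability that roamer $q$ picks $k$ in a block. By the list bound in (a),
$$
\frac{\rho_q}{1-\rho_q}\le\frac{4K\,e(q,k)}{n|Z|}.
$$
Using $1-\rho\ge\exp(-\rho/(1-\rho))$ and (4), we obtain
$$
\prod_{q\in P_\ell}(1-\rho_q)\ge\exp(-8|P_\ell|/|Z|)\ge \exp(-16). \tag{5}
$$
If $k$ is also free and in the list of $p$, then in each block she is alone on it with probability at least $c/n$. With high probability this occurs in one of the $nL$ survey blocks.

**(c)** We claim that at most $r$ roamers have collision probability below $(r+1)/(8K)$ per survey block. All others then collide with high probability, and (E1) gives the bound on $z_p$.

Suppose that $Q$ is a set of $r+1$ such roamers. Choose a disjoint set $Q'$ of $r+1$ roamers. Let $N$ consist of the free arms outside $Z$ and the arms with $e(Q',k)<n(r+1)/(2K)$. By (a) and (3), $|N|\le3r$.

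An arm outside $N$ is either a home, or lies in $Z$ and is picked by some member of $Q'$ with probability at least
$$
1-\exp(-e(Q',k)/n)\ge(r+1)/(4K).
$$
It thus suffices, for a contradiction, to find $p\in Q$ with at most half of her list in $N$.

If $r=0$, then $N$ is empty. Otherwise enlarge $N$ to size $3r$ and apply (E2) to $(Q,N)$. Some $p\in Q$ has $e(p,N)\le6nr/K$. By (4), her list has at least $12nr/K$ entries. This proves the claim.

**(d)** During seating, let $P$ be the current set of roamers who are not deaf. Let $S$ be the current set of free, unjammed arms with means in $(x_\ell,x_{\ell-1}]$. A player of $P$ who is alone on $k\in S$ becomes seated, because $\mu_k>x_\ell\ge z_p+8\varepsilon$.

While $|P|,|S|>r$, inequality (5) and (E2) show that the expected number of such events in a block is at least
$$
c\,\frac{e(P,S)}{n}\ge\frac{c}{2}\cdot\frac{r+1}{K}\,|S| .
$$
By the contraction principle, with high probability seating ends with $|P|\le r$ or $|S|\le r$. In the first case $|P_{\ell+1}|\le2r$. In the second case,
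$$
\mathrm{Free}(x_\ell)\le\mathrm{Free}(x_{\ell-1})+r+r\le4r. \qquad ∎
$$

### B.3 Proof of Lemma 5

We use induction on $\ell$. All earlier phases also have $r_j=0$.

First suppose the displayed conclusions hold for a phase. An arm deleted by $p$ in that phase has mean above $z_p+10\varepsilon$. By Lemma 3 it is never free again. It is also not arm $K$: some arm is free while $p$ roams, and that arm has mean at most $z_p+10\varepsilon$.

If phase $\ell$ is crowded, the remaining claims follow from Lemma 4, since $\mu_c\le\mu_K$ and $x_\ell\le z_p+10\varepsilon$.

Otherwise there is at most one roamer $p$. By induction she has deleted neither arm $K$ nor any free arm. By (E2) for singletons, each of these arms is in her list and is picked with probability at least $1/(2K)$ per block. So she does not retire.

Here $n=KL$. With high probability she pulls arm $K$ in the survey, which gives $z_p\le\mu_K+2\varepsilon$. If some free arm has mean above $z_p+10\varepsilon$, then with high probability she is seated in Step 2, at the latest when she first pulls it. ∎

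### B.4 Proof of Lemma 6

**Case 1: $|P_{\ell+1}|>51r$.** Then the phase is crowded or $r=0$. Lemma 4(d) or Lemma 5 provides $x\le\mu_K+12\varepsilon$ with
$$
\mathrm{Free}(x)\le4r<|P_{\ell+1}|.
$$
Since $x\le\mu_M+12\varepsilon$, this proves the first bound. At least $|P_{\ell+1}|$ of the arms $1,\dots,M$ are free, so $\mu_M\le x\le\mu_K+12\varepsilon$. All baselines are at least $\mu_K$, and hence $\mathrm{Low}(\mu_M-12\varepsilon)=0$.

**Case 2: $|P_{\ell+1}|\le51r$.** We first find a set $X$ of at most $51r$ players, containing all roamers, with the following property. Throughout Step 3, at most $2r$ free arms have been deleted by players outside $X$.

If $r=0$, take $X=\emptyset$ and use Lemma 5. If $r\ge1$, let $j$ be the last crowded phase up to $\ell$, with $j=0$ if there is none, and take $X=P_{j+1}$. Either $j=\ell$ or $j+1=\ell^*\le\ell$, so $|X|\le51r$. Any player outside $X$ was seated by phase $j$, and so deleted only arms of mean above $x_{j-1}$. By Lemmas 3 and 4(a), at most $2r$ of those arms are free.

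Let $d$ be either of the two counts in the lemma at the start of a slot. We choose $d$ players and $d$ free arms as follows.

- For $d=\mathrm{Free}(\mu_M+12\varepsilon)$, take the counted arms and $d$ players not seated on arms $1,\dots,M$.
- For $d=\mathrm{Low}(\mu_M-12\varepsilon)$, take the counted players and $d$ free arms among $1,\dots,M$.

In both cases each chosen arm exceeds each chosen baseline by more than $12\varepsilon$. Each move of a chosen player to a chosen arm lowers $d$ by one.

Suppose $d>204r$. Discard the players in $X$ and those whose home is being pulled by a roamer. This removes at most $102r$ players. Discard the arms pulled by roamers, those deleted by players outside $X$, and those with $e([M],k)>2nM/K$. By (3), this removes at most $54r$ arms. The remaining sets $P$ and $S$ both have size at least $d/2>r$.

A player $p\in P$ targets $k\in S$ with probability $e(p,k)/(2n)$. Independently, nobody else targets $k$ with probability at least
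$$
\prod_q\Big(1-\frac{e(q,k)}{2n}\Big)\ge\exp\Big(-\frac{e([M],k)}{n}\Big)\ge \exp(-2).
$$
When both events occur, $p$ is alone on every visit. By (E1) she keeps the target and moves to it. By (E2), the expected number of such events is at least
$$
c\,\frac{e(P,S)}{n}\ge c'\,\frac{(r+1)d}{K}.
$$
The contraction principle finishes the proof. ∎

### B.5 Proof of Lemma 7

For $i=1$ the claim is trivial. For $i\ge2$, the player kept her target after level $i-1$. By (E1), each of her visits at that level had mean at least
$$
u_p-4\varepsilon_{i-1}=u_p-8\varepsilon_i .
$$
There was at least one such visit, so the target's own mean satisfies this bound.

Suppose she collides at level $i$. The other player is a roamer, the target's owner, or a visitor with the same target. In each case, (E4) shows that they also collided at level $i-1$. So $\mu_c$ satisfies the bound too. ∎

### B.6 Proof of Lemma 8

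Visitors contribute at most $8M\varepsilon_i$ by Lemma 7. It remains to treat players who suffer a collision at home, and roamers.

**Players at home.** For an arm of positive value, let $\lambda(k)$ be the first $j\ge1$ with $v_k>6\varepsilon_j$. Then $v_k\le12\varepsilon_{\lambda(k)}$. By Lemma 3, any owner of $k$ was seated in phase $\lambda(k)$ or later. In particular, $k$ is free during the survey of phase $\lambda(k)$.

Suppose $p$ pulls another player's home $k$. The owner loses $v_k$. Put $j=\lambda(k)\le\ell$. Let $s\le\ell$ be the last phase that $p$ began as a roamer with a nonempty list. Then $k$ belongs to her list of phase $s$.

*Case 1: $s\le j+3$.* Here $v_k\le96\varepsilon_s$. There are three possibilities.

- If $p$ is a roamer who has not retired, then $s=\ell$ and $v_k\le96\varepsilon_i$.
- If $p$ is a visitor, she was seated in phase $s$, so $v_{h_p}>6\varepsilon_s$. Since she is colliding, Lemma 7 gives $v_{h_p}\le8\varepsilon_i$. Hence $v_k\le128\varepsilon_i$.
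- If $p$ has retired, she did so in phase $s+1\le\ell$. By Lemmas 4 and 5, that phase is not crowded and has $r_{s+1}\ge1$. So at most $51r_{s+1}$ players retired in it.

The first two possibilities cost at most $CM\varepsilon_i$ in total. The third costs at most $\sum_{s<\ell}51r_{s+1}\cdot96\varepsilon_s\le C\Phi_\ell$.

*Case 2: $s\ge j+4$ and $j<\ell^*$.* We claim that in phase $j$ either $k$ was jammed or $p$ was deaf. Otherwise Lemma 4(b,c) gives, after that survey,
$$
y_{p,k}-z_p\ge v_k-4\varepsilon_j>2\varepsilon_j>10\varepsilon_{j+3}.
$$
The left side never decreases. So $p$ would have deleted $k$ by the end of phase $j+3$, a contradiction.

Phase $j$ has at most $r_j$ jammed arms and $r_j$ deaf players, and each player pulls one arm per round. This case therefore costs at most $\sum_{j\le\ell}2r_j\cdot12\varepsilon_j=24\Phi_\ell$.

*Case 3: $s\ge j+4$ and $j\ge\ell^*$.* Both $p$ and the owner belong to $P_{\ell^*}$. This forces $r_{\ell^*}\ge1$, and so $|P_{\ell^*}|\le51r_{\ell^*}$. The total cost is at most $51r_{\ell^*}\cdot12\varepsilon_{\ell^*}\le C\Phi_\ell$.

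**Roamers.** A roamer falls below her baseline only in a collision, and then by $v_K$.

If $|P_\ell|=1$, she collides with a seated player, who loses at least $v_K$. That loss has already been bounded.

If $|P_\ell|\ge2$, put $j=\min(\ell,\ell^*)$. Then $v_K\le40\varepsilon_j$. This is trivial for $j=1$, and otherwise follows from $Z_{j-1}\ne\emptyset$. The roamers' total loss is at most $40M\varepsilon_\ell$ if $j=\ell$, and at most $51r_{\ell^*}\cdot40\varepsilon_{\ell^*}$ otherwise.

This proves the inequality. Every term $r_j\varepsilon_j$ that we needed belongs to a phase that begins with at least one roamer. This proves the last assertion. ∎

## Appendix C: Proof of Theorem 2

Draw the labelings $\pi=(\pi_1,\dots,\pi_M)$ independently and uniformly. Let $\omega$ collect all the randomness of the algorithm. The labels that player $p$ chooses depend only on $\omega$ and her own past rewards.

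Call the $M$ best arms *good*, and let $W_t$ count the players who are alone on a good arm in round $t$. The regret of that round is $\gamma(M-W_t)$. We show that
$$
t-1\le\frac{K}{256M\gamma^2}\quad\Longrightarrow\quad \mathbb E\,W_t\le\frac{3M}{4}. \tag{6}
$$
Summing over these rounds proves the theorem on average over $\pi$, and hence for some $\pi$.

Let $\mathbb P$ be the joint law of $\omega$, $\pi$ and the rewards before round $t$. The KL divergence between Bernoulli laws of means $1/2$ and $1/2+\gamma$ is at most $4\gamma^2$ in either order.

**Case 1: $M\le K/2$.** Let $\mathbb Q_p$ be the law obtained by replacing the rewards of player $p$ with fair coins. Under $\mathbb Q_p$ her labels are independent of $\pi_p$. She therefore pulls a good arm with probability $M/K$ in each round. The chain rule gives
$$
\mathrm{KL}(\mathbb Q_p\,\|\,\mathbb P)\le4\gamma^2(t-1)M/K\le1/64 .
$$
By Pinsker's inequality, under $\mathbb P$ she pulls a good arm in round $t$ with probability at most $3/4$. This gives (6).

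**Case 2: $M>K/2$.** Here $M\ge2$. We use the transportation method (see Boucheron, Lugosi and Massart, 2013). Let $\mathbb Q$ be the law obtained by replacing all rewards with fair coins. Under $\mathbb Q$, the arms pulled in round $t$ are independent and uniform, so
$$
\mathbb E_{\mathbb Q}W_t=M\cdot\frac MK\Big(1-\frac1K\Big)^{M-1}\le M\Big(1-\frac1M\Big)^{M-1}\le\frac M2 .
$$

Now condition on $(\omega,\pi)$, which has the same law under $\mathbb P$ and $\mathbb Q$. Under $\mathbb Q$, the variable $W_t$ is a function of $M$ independent reward sequences. Changing one sequence changes only one player's arm, and so changes $W_t$ by at most $2$. The bounded differences inequality gives
$$
\log\mathbb E_{\mathbb Q}\exp\big(s(W_t-\mathbb E_{\mathbb Q}W_t)\big)\le Ms^2/2\qquad\text{for all }s>0 .
$$
The chain rule gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le4\gamma^2M(t-1)$. Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\exp(f)$ and optimize over $s$:
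$$
\mathbb E_{\mathbb P}W_t-\mathbb E_{\mathbb Q}W_t\le\sqrt{2M\,\mathrm{KL}(\mathbb P\|\mathbb Q)}\le M\sqrt{8\gamma^2(t-1)}\le\frac M4 .
$$
The last step uses $K<2M$. Averaging over $(\omega,\pi)$ gives (6). ∎
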